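# Integer Flow with Multipliers 1 and 2

Claude

*Autonomous unpublished manuscript*

## — A Short Proof of NP-Completeness —

**Abstract**

Beygang, Engels, Krumke, Schrader and Zeck [1] proved that the existence of a valid integral flow is NP-complete for multipliers 1 and 2, even in so-called disposition networks. We give a short proof of this theorem. Suitably oriented, the incidence graph of a 3-dimensional matching instance is already a disposition network, and its valid integral flows are the perfect matchings. No auxiliary nodes and no capacities are needed, and all node balances are 0 or ±1. The other two hardness theorems of [1], on node multipliers and on minimum cost pseudoflows, follow from the same network. The construction is a simplified, complemented form of a scheduling reduction of Lenstra, Shmoys and Tardos [7].

## 1 Introduction

A network is a digraph $N=(V,A)$ with a balance $b(v)\in\mathbb Z$ for every node, and with a capacity $cap(a)\in\mathbb N\cup\{\infty\}$ and a multiplier $\mu(a)$ for every arc. If $f(a)$ units enter the arc $a$, then $\mu(a)f(a)$ units arrive at its head. A flow $f:A\to\mathbb R$ is *valid* if it meets two conditions:

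- Capacity constraint:
$$\forall a\in A:\quad 0\le f(a)\le cap(a)$$

- Node balance constraint:
$$\forall v\in V:\quad \sum_{a=(v,w)\in A} f(a)-\sum_{a=(u,v)\in A}\mu(a)f(a)=b(v)$$

Nodes of positive balance are *sources*, and nodes of negative balance are *sinks*. In the *node multiplier variant* the multipliers belong to the nodes, and $\mu(v)$ replaces $\mu(a)$ in the constraint at $v$.

Sahni [9] showed that asking for an integral flow is NP-complete when arbitrary positive integers are allowed as multipliers. A railway application led the authors of [1] to a much narrower class of networks:

**Definition 1** ([1]) *A* disposition network *is a bipartite network with node classes $X$ and $Y$ and multipliers in $\{1,2\}$ that has two properties. Every arc of multiplier 2 leads from $X$ to $Y$. Along every path from a source to a sink, the product of the multipliers (the* path multiplier*) is 1 or 2.*

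Their main theorem [1, Theorem 2] says that the problem is NP-complete even for this class. In Section 2 we prove it anew and deduce Theorems 1 and 3 of [1]. Section 3 treats planar networks and transportation networks, and spells out the connection with [7]. The results of [1] on fractional solutions and algorithms are not our subject.

## 2 Complexity

The proof in [1] starts from a version of satisfiability in which the occurrences of variables and literals are bounded, obtained by a construction of Tovey [10]. Its network has nodes for variables, literals and clauses. One sink tests the clauses through capacitated arcs, and a second sink collects the surplus. For node multipliers, [1] gives a separate reduction from subset sum, in which subgraphs simulate binary numbers. Further hardness results for the freight car problem are due to Engels and Schrader [4], see also the thesis [3]. The proofs in these two works were not available to us for comparison.

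As in [1], each of our sources has one unit of flow, which is doubled on its first arc. Our starting point, however, is the following problem:

> [3DM] Given disjoint sets $P,Q,R$ of $n\ge 1$ *elements* each and a set $T\subseteq P\times Q\times R$ of *triples*, is there a *perfect matching*, i.e. a set $M\subseteq T$ such that every element lies in exactly one triple of $M$?

3DM is one of Karp's original NP-complete problems [6], see also [5, Problem SP1]. The idea of encoding it with the numbers 1 and 2, using one constraint for each triple, is due to Lenstra, Shmoys and Tardos [7]. They work with machine schedules and fill the triples outside the matching with dummy jobs. In a network an unused triple can simply stay empty, so neither the dummy jobs nor a count of them is needed.

Given an instance of 3DM, let $N_T$ be the network with node classes $X=P\cup Q\cup R$ and $Y=T$. Each triple $\tau=(p,q,r)$ has the arc $(p,\tau)$ with multiplier 2 and the arcs $(\tau,q)$, $(\tau,r)$ with multiplier 1 (see Figure 1). The balance is $+1$ on $P$, $-1$ on $Q\cup R$ and $0$ on $T$. All capacities are unlimited.

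```
                         +---1---> q  [-1]
   [+1]  p ---2---> τ ---+
                   [0]   +---1---> r  [-1]
```

Figure 1: The arcs of a triple, with multipliers on the arcs and balances in brackets.

**Theorem 1** *It is NP-complete to decide whether a disposition network admits a valid integral flow. This holds even if all balances lie in $\{-1,0,1\}$, every path from a source to a sink has two arcs and path multiplier 2, and the capacities are all unlimited or all equal to 1.*

**Proof**
By construction, $N_T$ is a disposition network of the stated kind and can be built in polynomial time. Its balance constraints read

$$\sum_{a\text{ incident with }e} f(a)=1\qquad\text{for every element } e, \tag{1}$$

$$2f(p,\tau)=f(\tau,q)+f(\tau,r)\qquad\text{for every triple }\tau=(p,q,r). \tag{2}$$

Every arc is incident with an element, so by (1) a valid integral flow takes only the values 0 and 1. In particular, capacities 1 would change nothing. For such values, (2) holds if and only if the three arcs of $\tau$ carry the same flow. Hence the 0/1 solutions of (2) are obtained by choosing a set $M\subseteq T$ and putting 1 on the arcs of its triples and 0 elsewhere. Condition (1) then says exactly that $M$ is a perfect matching. So $N_T$ has a valid integral flow if and only if $T$ contains a perfect matching.

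For membership in NP, the flow serves as a certificate. Its size is no obstacle even with unlimited capacities, since a feasible integer linear program has a solution of polynomial encoding length [8].

□

The same equations give Theorem 1 of [1], so no separate reduction is required.

**Corollary 1** *In the node multiplier variant with multipliers 1 and 2 and integral data, it is NP-complete to decide whether a valid integral flow exists.*

**Proof**
In the digraph of $N_T$, give the triples node multiplier 2 and the elements node multiplier 1. The balance constraints are again (1) and (2). Membership in NP follows as before.

□

Theorem 3 of [1] concerns *$(s-t)$-pseudoflows*. These obey all constraints of a valid flow except for the balance constraints at the sinks. Such a pseudoflow is *maximal* if it delivers as much as possible to the sinks. Given integral arc costs $c(a)$, its cost is $\sum_a c(a)f(a)$. In the decision version we ask for an integral $(s-t)$-pseudoflow that delivers at least a given amount at no more than a given cost.

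**Corollary 2** *Computing a cheapest maximal integral $(s-t)$-pseudoflow in a disposition network is NP-hard, and the decision version is NP-complete. This holds even with one source, one sink and costs in $\{0,1\}$, on networks in which an integral $(s-t)$-pseudoflow is known to exist.*

**Proof**
Set all balances of $N_T$ to 0. Add nodes $s,t$ to $Y$ with $b(s)=n$ and $b(t)=-2n$. Add arcs $(s,p)$ for $p\in P$ and $(e,t)$ for $e\in Q\cup R$, each with capacity 1 and multiplier 1. Finally, add a node $z$ of balance 0 to $X$ and an uncapacitated bypass $s\to z\to t$, whose arcs have multipliers 1 and 2 in this order. The arc $(s,z)$ has cost 1, and all other arcs have cost 0. The result is a disposition network in which every path from $s$ to $t$ has path multiplier 2.

Sending $n$ units into the bypass gives an integral $(s-t)$-pseudoflow. Every $(s-t)$-pseudoflow delivers $2n$ units to $t$, so all of them are maximal. One of cost 0 avoids the bypass. It therefore saturates the $n$ arcs $(s,p)$ and the $2n$ arcs $(e,t)$, and restricts to a valid flow in $N_T$. Conversely, saturating these arcs extends any valid flow in $N_T$ at cost 0. Hence the integral optimum is 0 if and only if $T$ contains a perfect matching. The decision version lies in NP by [8].

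□

## 3 Planar and transportation networks

The undirected graph underlying $N_T$ is the incidence graph of elements and triples. Any restriction on this graph under which 3DM stays hard therefore carries over to flows.

**Corollary 3** *Theorem 1 remains true for planar networks in which every node is incident with at most three arcs.*

**Proof**
Dyer and Frieze [2] proved that 3DM is NP-complete for instances with a planar incidence graph in which every element lies in at most three triples. Apply the proof of Theorem 1 to these instances.

□

Call a network a *transportation network* if it is bipartite and uncapacitated, all arcs lead from $X$ to $Y$, and $b\ge0$ on $X$ and $b\le 0$ on $Y$. We can bring $N_T$ into this form by complementing the flow on the arcs of multiplier 2. The outcome is the construction of [7] in the language of flows, so the next statement should be credited to that paper.

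**Corollary 4** *It is NP-complete to decide whether a transportation network with multipliers 1 and 2 admits a valid integral flow, even if arcs with the same tail have the same multiplier.*

**Proof**
Let $d(p)$ be the number of triples containing $p\in P$. We may assume $d(p)\ge1$, since otherwise there is no perfect matching. For each triple $\tau=(p,q,r)$ take the arcs $(p,\tau)$, $(q,\tau)$, $(r,\tau)$ with multipliers $2,1,1$. The balance is $d(p)-1$ at $p\in P$, $+1$ on $Q\cup R$ and $-2$ on $T$. For a flow $g$, the constraint at $\tau$ is

$$2g(p,\tau)+g(q,\tau)+g(r,\tau)=2,$$

which forces $g(p,\tau)\le1$. The substitution

$$f(p,\tau)=1-g(p,\tau),\qquad f(\tau,q)=g(q,\tau),\qquad f(\tau,r)=g(r,\tau)$$

turns the constraints at the elements into (1) and those at the triples into (2). In both networks a valid integral flow has values 0 and 1 only, so the substitution is a bijection between their valid integral flows. Membership in NP follows as in Theorem 1.

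□

In the terms of [7], the triples are machines with deadline 2, the elements of $Q\cup R$ are jobs of length 1, and the $d(p)-1$ units at $p$ are the dummy jobs of length 2.
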